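# How Many Negative Votes Does a Classifier Need? Optimality of Hybrid Nearest Neighbour Rules among All Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid nearest neighbour classifiers gain accuracy by letting some training points vote against their own class. We determine how much of this behaviour an arbitrary classifier must exhibit to reach a given accuracy. We measure it by the negative influence, a weighted count of the training labels whose change moves the prediction in the opposite direction. In fixed dimension $d$, for class probabilities of smoothness $\beta>2$, the minimax regret among all classifiers with negative influence at most $\nu$ has order $n^{-2\beta/(2\beta+d)}\nu^{-(\beta-2)d/(2\beta+d)}$, for $n^{-2/(d+4)}\le\nu\le1$ and any amount of unlabelled data. A hybrid rule attains this order. For logistic models on a sphere of growing dimension we solve the problem exactly. Every classifier is asymptotically matched, in both regret and negative influence, by a hybrid of two votes, taken among the nearest and the farthest neighbours. At subexponential sample sizes, the least negative influence of a consistent classifier is asymptotic to an explicit multiple of $\{d/\log(n/d)\}^{1/2}$. Finally, in every bounded symmetric convex model, weighted votes attain the best pointwise trade-off up to absolute constants.

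**Keywords:** classification, nearest neighbour, negative weights, influence, minimax rate, complete class.

## 1. Introduction

A weighted nearest neighbour classifier decides the class of a test point by polling a labelled sample of size $n$. In the classical versions (Fix and Hodges, 1951; Stone, 1977) the weights are non-negative, so that each training point supports its own class. Samworth (2012) finds the best deterministic non-negative weights. Their regret, or excess risk, has order $n^{-4/(d+4)}$ in dimension $d$, and in general further smoothness does not improve it. This mirrors the saturation of positive linear operators (Korovkin, 1960).

Faster rates are available from local polynomials (Audibert and Tsybakov, 2007), signed neighbour weights (Samworth, 2012) and extrapolation across neighbourhood sizes (Okuno and Shimodaira, 2020). In high dimension, Mai and Couillet (2021) repair graph-based semi-supervised learning by centring the similarities. All these remedies introduce negative weights. Relabelling a training point as class 1 can then turn a prediction away from class 1, which is awkward when predictions are explained through the training points responsible for them (Koh and Liang, 2017).

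Lee and Soleymani (2025) take an intermediate position. They set aside Samworth's signed weights as impractical, and combine an ordinary vote with a vote on pseudo-labelled data, using coefficients $\varsigma$ and $1-\varsigma$. With four derivatives they bound the regret by $O(n^{-6/(d+6)})$. Their $\varsigma$ exceeds 1, but for uniform weights and $d\ge5$ it does so only by an amount of order $n^{-1/(d+6)}$. A vanishing amount of negative voting thus buys a polynomial gain in accuracy. Could a different classifier, perhaps nonlinear in the labels or making better use of unlabelled data, obtain the same gain with less?

We answer this question for arbitrary classifiers, replacing negative weight by negative influence, which is defined for every rule.

1. In fixed dimension we find the whole trade-off between regret and negative influence (Theorem 1). In particular, the rate $n^{-6/(d+6)}$ requires negative influence of order $n^{-1/(d+6)}$, the order of $\varsigma-1$ above. The unrestricted minimax rate requires negative influence bounded away from zero.
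2. For high-dimensional logistic models, hybrids of two votes form an asymptotically complete class (Theorem 3). We obtain the least negative influence compatible with consistency, including its constant, for sample sizes ranging from barely superlinear to exponential in $d$ (Corollary 4).
3. In any bounded symmetric convex model, on any feature space, nonlinear rules improve the pointwise trade-off of weighted votes by at most absolute constants (Theorem 5).

We know of no published lower bound on the negative influence needed for a given regret. Other trade-offs have been studied: bias against variance (Low, 1995; Derumigny and Schmidt-Hieber, 2023), regret against instability (Sun et al., 2016), and regret against adversarial robustness (Zhang et al., 2026).

Several of our tools are borrowed. Negative influence comes from monotonicity testing of Boolean functions (Goldreich et al., 2000; Khot et al., 2018). Our basic inequality combines the formula of Margulis (1974) and Russo (1981) with the Cramér–Rao argument. Bias correction with two bandwidths goes back at least to Schucany and Sommers (1977). Theorem 5 adapts the duality method of Donoho and Liu (1991) and Donoho (1994), and its linear side resembles the approximation problem of Stechkin (1967). Blum et al. (2021) move a halfspace along the direction of the test point to study data poisoning, and Theorem 3 perturbs the model in that same direction.

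Section 2 defines negative influence and a hybrid classifier. Section 3 explains the mechanism with a toy example. Section 4 states the results, Section 5 evaluates one of them numerically, and Section 6 concludes. The Appendix contains the proofs.

## 2. Negative influence and hybrid classifiers

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent, with $X_i\sim\mu$, $Y_i\in\{0,1\}$ and $\mathbb P(Y_i=1\mid X_i)=q(X_i)$. An independent unlabelled sample of size $m$ is drawn from $\mu$. A classifier $T(x)\in\{0,1\}$ is any measurable function of the test point $x$, the two samples and an independent randomiser. It may also use knowledge of $\mu$. With $\Pi_q(x)=\mathbb P\{T(x)=1\}$, its regret over a region $\mathcal R$ is
$$
\mathrm{REGRET}_q(T)=\int_{\mathcal R}|2q-1|\,\big|\Pi_q-\mathbf 1\{q>1/2\}\big|\,d\mu .
$$

Let $D_iT(x)$ be the prediction with $Y_i$ set to 1, less the prediction with $Y_i$ set to 0, everything else being fixed. Call the $i$th point *adverse* at $x$ if $D_iT(x)=-1$. Put $\sigma_i^2=q(X_i)\{1-q(X_i)\}$ and define the *negative influence* by
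$$
N_q(x)=\mathbb E\sum_{i=1}^n2\sigma_i^2\,\mathbf 1\{D_iT(x)=-1\},\qquad \mathrm{NEG}_q(T)=\int_{\mathcal R}N_q\,d\mu .
$$
The $i$th term is the probability that redrawing $Y_i$ from its conditional law moves the label and the prediction in opposite directions. Since $2\sigma_i^2\le1/2$, a lower bound on negative influence also bounds the expected number of adverse points.

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. A *weighted vote* compares $\sum_iw_iY_i$ with a threshold, the weights summing to 1 and not depending on the labels. Its total negative weight is $\sum_iw_i^-$. For $\varsigma\ge1$, the classifier of Lee and Soleymani (2025) is a weighted vote with total negative weight at most $\varsigma-1$.

Their Remark 2 interprets that classifier as a bootstrap bias correction. We use the same form with different pseudo-labels. Order the labelled pairs $(X_{(i)},Y_{(i)})$ by distance from $x$, and take $k_1\le k_2<n$. Fit a polynomial $\hat P$ of degree at most $r$ to the $k_2$ nearest pairs by least squares, and set
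$$
\hat q(x)=\frac1{k_1}\sum_{i\le k_1}Y_{(i)}-\Big\{\frac1{k_1}\sum_{i\le k_1}\hat P(X_{(i)})-\hat P(x)\Big\}.\tag{1}
$$
For $\delta>0$ and $\xi$ uniform on $[-1,1]$, define
$$
\mathscr T_{k_1,k_2,\delta}(x)=\mathbf 1\{\hat q(x)>1/2+\delta\xi\}.
$$
The random threshold prevents near-ties from making many points adverse at once.

## 3. A toy example

Suppose that $q$ is affine in a coordinate $t$, and that the test point has $t=0$. Let the labelled points form two large groups, at $t_1$ and $t_2$ with $0<t_1<t_2$, having class probabilities $p_1$ and $p_2$. Then
$$
q(x)=\varsigma p_1+(1-\varsigma)p_2,\qquad \varsigma-1=t_1/(t_2-t_1).
$$
Hold $p_1$ fixed and raise $p_2$ until the Bayes decision changes from 1 to 0. The labels can be coupled so that they change one at a time, always from 0 to 1. Any accurate classifier must change its prediction from 1 to 0 along the way, and the point relabelled at that moment is adverse.

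Theorems 1 and 3 make this argument quantitative, with $t$ the squared distance from the test point. In fixed dimension, noise bounds $t_1$ from below and limited smoothness bounds $t_2$ from above. In high dimension, concentration of distances forces $t_1$ and $t_2$ close together, so that $\varsigma$ is large.

## 4. Theory

### 4.1 Assumptions

Fix $\beta>2$ and put $r=\lceil\beta\rceil-1$. Let $\mathcal R$ be a compact subset of a bounded open set $\mathcal X_0\subset\mathbb R^d$. Denote by $\|\cdot\|_\beta$ the Hölder norm on $\mathcal X_0$, which controls the derivatives up to order $r$ and the $(\beta-r)$-Hölder constants of those of order $r$. Section 4.2 uses the following conditions.

**(C1)** The measure $\mu$ has a density, which is Lipschitz and bounded away from zero on $\mathcal X_0$.

**(C2)** The function $q_0:\mathbb R^d\to[0,1]$ has $\|q_0\|_\beta<\infty$. The set $\mathcal S=\{x\in\mathcal R:q_0(x)=1/2\}$ meets the interior of $\mathcal R$, and $\nabla q_0\ne0$ on $\mathcal S$.

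The conditions of Lee and Soleymani (2025) imply these with $\beta=4$, after shrinking $\mathcal X_0$. We work in the neighbourhood
$$
\mathcal Q=\{q:\mathbb R^d\to[0,1]\ :\ \|q-q_0\|_\beta\le L\},
$$
where $L>0$ is any sufficiently small constant.

We write $a_n\succeq b_n$ if $b_n=O(a_n)$, and $a_n\asymp b_n$ if also $a_n=O(b_n)$. The standard normal density is $\varphi$.

### 4.2 Fixed dimension

The least worst-case regret under a budget $\nu$ is
$$
\mathcal M_{n,m}(\nu)=\inf\Big\{\sup_{q\in\mathcal Q}\mathrm{REGRET}_q(T)\ :\ \sup_{q\in\mathcal Q}\mathrm{NEG}_q(T)\le\nu\Big\},
$$
where $T$ ranges over all classifiers. Put
$$
\bar\nu=\min\big\{1,\max(\nu,n^{-2/(d+4)})\big\},\qquad 
\varepsilon_n(\nu)=n^{-2\beta/(2\beta+d)}\,\bar\nu^{-(\beta-2)d/(2\beta+d)}.
$$

**Theorem 1** *Assume (C1) and (C2). There are positive constants $c,C,n_0$ such that, for all $n\ge n_0$, $m\ge0$ and $\nu\in[0,\infty]$,*
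$$
c\,\varepsilon_n(\nu)\le\mathcal M_{n,m}(\nu)\le C\,\varepsilon_n(\nu).
$$
*The upper bound is attained by $\mathscr T_{k_1,k_2,\delta}$ with suitable $k_1\asymp\delta^{-2}\asymp1/\varepsilon_n(\nu)$ and $(k_1/k_2)^{2/d}\asymp\bar\nu$. The correction in (1) is omitted when $\nu$ is below a constant multiple of $n^{-2/(d+4)}$.*

The curve runs from Samworth's rate to the unrestricted minimax rate. Solving for $\nu$ gives the following.

**Corollary 2** *Assume (C1) and (C2), and let $4/(d+4)<\alpha\le2\beta/(2\beta+d)$. Every sequence of classifiers with regret $O(n^{-\alpha})$ uniformly over $\mathcal Q$ satisfies*
$$
\sup_{q\in\mathcal Q}\mathrm{NEG}_q(T)\succeq n^{-\{2\beta-\alpha(2\beta+d)\}/\{(\beta-2)d\}},
$$
*and this order is attainable.*

**Remark 1** For $\beta=4$ and $\alpha=6/(d+6)$ the bound is $n^{-1/(d+6)}$. Lee and Soleymani (2025, Appendix A.6, case (i.4)) choose $k_1\asymp n^{6/(d+6)}$ and $k_2/m\asymp n^{-d/(2d+12)}$. Their excess coefficient is therefore
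$$
\varsigma-1=\{(k_1/n)/(k_2/m)\}^{2/d}\asymp n^{-1/(d+6)}.
$$
This coefficient and their regret bound lie on the optimal curve. We do not compute the negative influence of their rule, whose threshold is not randomised.

**Remark 2** The lower bound allows $\mu$ to be known, whereas the upper bound uses no unlabelled points. In this model, unlabelled data cannot substitute for negative influence at any point of the curve.

### 4.3 Growing dimension

Now let $\mu$ be uniform on the unit sphere $\mathcal R=\mathbb S^d\subset\mathbb R^{d+1}$, and consider the logistic model
$$
q_{u,s}(x)=\psi(\sqrt d\,u^\top x-s),\qquad\psi(t)=(1+e^{-t})^{-1}.
$$
Fix $S>0$. Let $\overline{\mathrm{REGRET}}$ and $\overline{\mathrm{NEG}}$ denote averages over independent uniform $u\in\mathbb S^d$ and $s\in[-S,S]$. Lower bounds on these averages also bound the worst case. We assume

**(H)** $d\to\infty$, $n/d\to\infty$ and $\log n=O(d)$, with $m$ arbitrary.

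Define
$$
\rho=\{1-(d/n)^{2/d}\}^{1/2},\qquad\Psi(t)=\int\psi\big(t+\sqrt{1-\rho^2}\,y\big)\varphi(y)\,dy,\qquad\Lambda=\Psi^{-1}.
$$
The scale $\rho$ is familiar from the geometry of random polytopes (Gluskin, 1989).

Let $\hat p_+$ and $\hat p_-$ be the proportions of class 1 among the $d$ labelled points nearest to and farthest from $x$, respectively. Put
$$
\hat z=\frac{\Lambda(\hat p_+)-\Lambda(\hat p_-)}{2\rho},\qquad\hat s=-\frac{\Lambda(\hat p_+)+\Lambda(\hat p_-)}2 .
$$
For $F:\mathbb R^2\to[0,1]$, the *two-vote hybrid* is $\mathscr T_F(x)=\mathbf 1\{\xi'<F(\hat z,\hat s)\}$, where $\xi'$ is uniform on $[0,1]$. It predicts 0 if either vote is unanimous. Call a sequence $(F_d)$ *regular* if its members are smooth, are supported in a common compact set, and have first and second derivatives bounded uniformly in $d$.

**Theorem 3** *Assume (H). For every sequence of classifiers $T_d$ and every $\epsilon>0$ there is a regular sequence $(F_d)$ such that, for all large $d$,*
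$$
\begin{aligned}
\overline{\mathrm{REGRET}}(\mathscr T_{F_d})&\le\overline{\mathrm{REGRET}}(T_d)+\epsilon,\\
\rho\,\overline{\mathrm{NEG}}(\mathscr T_{F_d})&\le(1+\epsilon)\,\rho\,\overline{\mathrm{NEG}}(T_d)+\epsilon .
\end{aligned}
$$

The next result shows that $\rho$ is the right normalisation. Write $\bar\varphi=(2S)^{-1}\int_{-S}^S\varphi$.

**Corollary 4** *Assume (H).*

*(i) If $\overline{\mathrm{REGRET}}(T_d)\to0$, then*
$$
\overline{\mathrm{NEG}}(T_d)\ge\{1+o(1)\}\,\bar\varphi\,\frac{1-\rho}{\rho}.
$$
*Some sequence of two-vote hybrids has vanishing regret and attains equality. When $\log n=o(d)$, the bound is asymptotic to $\bar\varphi\,[d/\{2\log(n/d)\}]^{1/2}$.*

*(ii) If $\log n=o(d)$, then for every $\lambda>0$,*
$$
\inf_T\big\{\overline{\mathrm{REGRET}}(T)+\lambda\rho\,\overline{\mathrm{NEG}}(T)\big\}\to
\frac1{2S}\int_{-S}^S\min_{t\in[-\infty,\infty]}\Big\{\int_s^t\tanh\Big(\frac{z-s}2\Big)\varphi(z)\,dz+\lambda\varphi(t)\Big\}ds .
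$$

**Remark 3** Apart from a negligible truncation and randomisation, the optimal rule in (i) predicts class 1 when $\hat z>\hat s$. This is the condition
$$
\varsigma\Lambda(\hat p_+)+(1-\varsigma)\Lambda(\hat p_-)>0,\qquad\varsigma=\frac{1+\rho}{2\rho}.
$$
The least negative influence of any consistent classifier is thus asymptotic to $2\bar\varphi(\varsigma-1)$. This rule uses only distance ranks and labels, yet it is consistent as soon as $n/d\to\infty$.

### 4.4 General convex models

Fix a test point $x$ and design points $X_1,\ldots,X_n$ in any space. Let $\mathcal G\subset[-1/8,1/8]^n$ be nonempty, compact and convex, with $\mathcal G=-\mathcal G$. Consider independent labels with
$$
q(x)=\tfrac12+a,\qquad q(X_i)=\tfrac12+a+\gamma_i,\qquad|a|\le\tfrac18,\quad\gamma\in\mathcal G .
$$
The set $\mathcal G$ may express any seminorm bound on $q$, including one built from a graph on unlabelled data.

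Let $R(T,\gamma)$ and $N(T,\gamma)$ be the integrals over $|a|\le1/8$ of $2|a|\,|\Pi_q(x)-\mathbf 1\{a>0\}|$ and of $N_q(x)$, respectively. Varying $a$ plays the part of moving the test point across the Bayes boundary. The best bias-plus-noise bound for weighted votes is
$$
\omega(\nu)=\min_{w\in\mathcal W_\nu}\Big\{\max_{\gamma\in\mathcal G}w^\top\gamma+\|w\|\Big\},\qquad
\mathcal W_\nu=\Big\{w:\sum_iw_i=1,\ \sum_iw_i^-\le\nu\Big\}.
$$

**Theorem 5** *There are absolute constants $c,C>0$ such that the following hold for all $n$, $\mathcal G$ and $\nu\in[0,\infty)$.*

*(i) Every classifier with $\sup_\gamma N(T,\gamma)\le c\nu$ has $\sup_\gamma R(T,\gamma)\ge c\,\omega(\nu)^2$.*

*(ii) A weighted vote with weights in $\mathcal W_\nu$ and a random threshold has $\sup_\gamma N(T,\gamma)\le C\nu$ and $\sup_\gamma R(T,\gamma)\le C\omega(\nu)^2$.*

The trade-off over all classifiers is therefore determined, up to absolute constants in each coordinate, by a convex programme in the weights.

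## 5. Numerical examples

Table 1 evaluates the factor $(1-\rho)/\rho=2(\varsigma-1)$ in Corollary 4. The entries are values of the asymptotic formula and involve no simulation. A thousandfold increase in sample size reduces each of them by less than 40%.

Table 1: Values of $(1-\rho)/\rho$.

| | $d=10^2$ | $d=10^3$ | $d=10^4$ |
|---|---|---|---|
| $n=10^6$ | 1.44 | 7.54 | 32.0 |
| $n=10^9$ | 0.90 | 5.06 | 19.9 |

## 6. Concluding remarks

The excess coefficient $\varsigma-1$ of a hybrid classifier reflects a cost that every equally accurate classifier must pay in negative influence. We have determined this cost up to constants for smooth and for convex models, and exactly for a high-dimensional logistic model. Our results do not give the sharp constant in Theorem 1, adaptation to unknown $\beta$, or the proportional regime $n\asymp d$. The high-dimensional lower bounds also rely on the intercept being unknown.

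## Appendix

Throughout, $c$ and $C$ denote positive constants whose values may change.

### A.1 Two lemmas

**Lemma A1** *Let $q_t$ be a path of class probabilities with bounded continuous derivative $\dot q_t$, the law of the features being fixed. Suppose that $\dot q_t(X_i)=h_i+h_i'$, where $h_i\ge0$ and $h_i'$ are bounded functions of the features. Then, for any classifier and with $0/0=0$,*
$$
-\frac d{dt}\Pi_{q_t}(x)\le\mathbb E\sum_ih_i\mathbf 1\{D_iT(x)=-1\}+\frac12\Big(\mathbb E\sum_i\frac{h_i'^2}{\sigma_i^2}\Big)^{1/2}.\tag{A1}
$$
*If $h_i\le M$, and $q_t(X_i)\in[1/4,3/4]$ whenever $(h_i,h_i')\ne(0,0)$, then*
$$
-\frac d{dt}\Pi_{q_t}(x)\le3MN_{q_t}(x)+2\Big(\mathbb E\sum_ih_i'^2\Big)^{1/2}.\tag{A2}
$$

*Proof.* Let $W$ collect all the features and the randomiser. The conditional mean $\mathbb E(T\mid W)$ is affine in each $q_t(X_i)$, with slope $\mathbb E(D_iT\mid W)$. Hence
$$
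\frac d{dt}\Pi_{q_t}(x)=\mathbb E\sum_i(h_i+h_i')D_iT .
$$
Since $h_iD_iT\ge-h_i\mathbf 1\{D_iT=-1\}$, the $h_i$ give the first term of (A1). Next,
$$
\sigma_i^2\,\mathbb E(D_iT\mid W)=\mathbb E\big[(T-\tfrac12)\{Y_i-q_t(X_i)\}\mid W\big].
$$
The $h_i'$ therefore contribute $\mathbb E[(T-\frac12)\sum_ih_i'\{Y_i-q_t(X_i)\}/\sigma_i^2]$. The Cauchy–Schwarz inequality and conditional independence bound its modulus by the second term of (A1). Finally, (A2) follows from $\sigma_i^2\ge3/16$. ∎

**Lemma A2** *Condition on the features, and suppose that*
$$
\Big|\sum_iw_iq(X_i)-q(x)\Big|\le B\delta,\qquad\|w\|\le B\delta,\qquad\sum_iw_i^-\le\lambda .
$$
*Put $a=q(x)-1/2$. For $\xi$ uniform on $[-1,1]$, the rule $T=\mathbf 1\{\sum_iw_iY_i>1/2+\delta\xi\}$ satisfies*
$$
|\Pi_q(x)-\mathbf 1\{a>0\}|\le C_Be^{-|a|/\delta},\qquad N_q(x)\le C_B(\lambda/\delta)e^{-|a|/\delta},
$$
*where $C_B$ depends only on $B$.*

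*Proof.* Let $V=\sum_iw_iY_i$. By Hoeffding's inequality, the event
$$
\mathcal A=\{|V-\mathbb EV|\ge|a|-(1+2B)\delta\}
$$
has probability at most $C_Be^{-|a|/\delta}$. Disagreement with the Bayes rule implies $\mathcal A$.

If $D_iT=-1$, then $w_i<0$ and $1/2+\delta\xi$ lies in an interval of length $w_i^-\le B\delta$, determined by the labels and having $V$ as an endpoint. This also implies $\mathcal A$. Given the labels, it has probability at most $w_i^-/(2\delta)$. Summing over $i$ completes the proof. ∎

### A.2 Proof of Theorem 1

For $n^{-2/(d+4)}\le\lambda\le1$, define
$$
H_\lambda=(n\lambda^{2+d/2})^{-1/(2\beta+d)}\le1,\qquad\delta_\lambda=\lambda H_\lambda^\beta .
$$
Then $\delta_\lambda^2=\varepsilon_n(\lambda)$ and $\delta_\lambda\le n^{-2/(d+4)}\le\lambda$.

*Step 1: a prior for the lower bound.* Choose a ball in $\mathcal R$, centred on $\mathcal S$, in which $q_0\in[1/3,2/3]$ and $\mathcal S$ is a $C^1$ graph. For small $H$, this ball contains $J\ge cH^{1-d}$ disjoint balls $B(z_j,2H)$ with $z_j\in\mathcal S$.

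Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $B(0,2)$ and equal to 1 on $B(0,1)$. Put $P(y)=(1,y^\top,\|y\|^2)^\top$ and $A=a_0H^\beta$. For $\theta\in\Theta=[-1,1]^{J(d+2)}$, let
$$
q_\theta(y)=q_0(y)+A\sum_{j=1}^J\chi\Big(\frac{y-z_j}H\Big)\,\theta_j^\top P\Big(\frac{y-z_j}H\Big).
$$
The supports are disjoint, so $\|q_\theta-q_0\|_\beta\le Ca_0$. Fix $a_0\le1$ so small that every $q_\theta$ belongs to $\mathcal Q$ and takes values in $[1/4,3/4]$ on these balls. Give $\Theta$ the uniform law $\pi$.

Let $G$ be the union over $j$ of the sets
$$
G_j=\{x:\|x-z_j\|\le H/(4\sqrt d),\ |q_0(x)-1/2|\le A/8\}.
$$
Since $A\le H$, each $G_j$ contains a layer of thickness $cA$ about a piece of $\mathcal S$ of area $cH^{d-1}$. Thus $\mu(G)\ge c_1A$, with $c_1>0$ independent of $H$.

*Step 2: moving across the Bayes boundary.* Let $0<\lambda\le1/16$ and $\delta=\lambda A$. Fix $x\in G_j$, write $\tilde x=(x-z_j)/H$, and define
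$$
\Theta_x=\big\{\theta\in\Theta:\theta_j\in[-\tfrac12,\tfrac12]^{d+2},\ q_\theta(x)-\tfrac12\in[\delta,2\delta]\big\}.
$$
Given the last $d+1$ coordinates of $\theta_j$ in $[-1/2,1/2]$, the second condition confines the first coordinate to an interval of length $\lambda$. Points of this interval have modulus at most $1/8+1/8+1/32+1/8<1/2$. Hence $\pi(\Theta_x)=2^{-d-2}\lambda$, and
$$
\int_G\pi(\Theta_x)\,d\mu(x)\ge c_2\delta,\qquad c_2=2^{-d-2}c_1.\tag{A3}
$$

Let $e=e(x)$ have $j$th block $(\|\tilde x\|^2/4-3\lambda,\,-\tilde x^\top/2,\,1/4)^\top$ and all other blocks zero. Its entries have modulus at most $1/4$, so $\Theta_x+te\subset\Theta$ for $0\le t\le1$. Moreover $q_{\theta+te}=q_\theta+tg$, where
$$
g(y)=\chi\Big(\frac{y-z_j}H\Big)\Big\{\frac{A\|y-x\|^2}{4H^2}-3\delta\Big\}.
$$
We have $g(x)=-3\delta$ and $|g|\le2A$. The negative part $g^-$ is at most $3\delta$ and vanishes outside $B(x,H\sqrt{12\lambda})$. Consequently
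$$
n\int(g^-)^2d\mu\le Cn\lambda^{2+d/2}H^{2\beta+d},\qquad n\int g^2d\mu\le CnH^{2\beta+d}.\tag{A4}
$$

*Step 3: the lower bound.* Set $K=\max(1,24/c_2)$, $\lambda=\min(1/16,K\bar\nu)$ and $H=\kappa H_\lambda$, with $\kappa$ a small constant. For large $n$ these choices are admissible, and $\delta^2\asymp\varepsilon_n(\nu)$. Let $T$ respect the budget $\nu$.

Suppose first that $K\bar\nu\le1/16$, so that $\nu\le\lambda/K$. Apply (A2) with $h_i=g^+(X_i)$ and $h_i'=-g^-(X_i)$. The first bound in (A4) equals $C\kappa^{2\beta+d}$, so for small $\kappa$,
$$
\Pi_{q_\theta}(x)-\Pi_{q_{\theta+e}}(x)\le\frac12+6A\int_0^1N_{q_{\theta+te}}(x)\,dt .\tag{A5}
$$
Write $L_\theta(x)$ for the integrand of the regret under $q_\theta$. For $\theta\in\Theta_x$ we have $L_\theta(x)\ge2\delta\{1-\Pi_{q_\theta}(x)\}$ and $L_{\theta+e}(x)\ge2\delta\,\Pi_{q_{\theta+e}}(x)$. Therefore
$$
L_\theta(x)+L_{\theta+e}(x)+12\delta A\int_0^1N_{q_{\theta+te}}(x)\,dt\ge\delta .
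$$
Integrate over $\theta\in\Theta_x$, and then over $x\in G$. For each fixed $x$ and $t$, translation by $te$ preserves volume and maps $\Theta_x$ into $\Theta$. By (A3),
$$
2\int\mathrm{REGRET}_{q_\theta}(T)\,d\pi(\theta)+12\delta A\nu\ge c_2\delta^2 .
$$
Since $A\nu\le\delta/K$, the average regret is at least $c_2\delta^2/4$.

If $K\bar\nu>1/16$, then $\lambda=1/16$. Take $h_i=0$ and $h_i'=g(X_i)$ instead. For small $\kappa$, the second bound in (A4) gives (A5) without the integral, and the same conclusion follows.

*Step 4: a margin bound.* Cover $\mathcal S$ by finitely many open cubes in $\mathcal X_0$, on each of which some partial derivative of $q_0$ is bounded away from zero. On the rest of $\mathcal R$, $|q_0-1/2|$ is bounded away from zero. For small $L$, both properties hold uniformly over $\mathcal Q$. Fubini's theorem then gives
$$
\mu\{x\in\mathcal R:|q(x)-1/2|\le t\}\le Ct,\qquad t>0,\ q\in\mathcal Q.\tag{A6}
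$$

*Step 5: the weights of the hybrid.* Let $K_1n^{-2/(d+4)}\le\lambda\le1$, and now set
$$
H=H_\lambda,\quad h=\lambda^{1/2}H,\quad\delta=\delta_\lambda=(nh^d)^{-1/2},\quad k_1=\lceil nh^d\rceil,\quad k_2=\lceil nH^d\rceil .
$$
We take the constant $K_1\ge1$ so large that $k_2<n$ and the balls used below lie in $\mathcal X_0$.

Fix $x\in\mathcal R$. Let $U(y)$ be the vector of monomials of degree at most $r$, and put
$$
U_i=U\Big(\frac{X_{(i)}-x}H\Big),\qquad\Gamma=\frac1{k_2}\sum_{i\le k_2}U_iU_i^\top,\qquad\Delta=\frac1{k_1}\sum_{i\le k_1}U_i-U(0).
$$
Let $R_j$ be the distance from $x$ to its $(k_j+1)$th neighbour. Binomial tail bounds give $R_1\le Ch$ and $cH\le R_2\le CH$, except with probability $Ce^{-ck_1}$.

Given $R_j$, the $k_j$ nearest points, taken in random order, are independent draws from $\mu$ conditioned on $B(x,R_j)$. By (C1), the conditional mean of $\Gamma$ has least eigenvalue bounded away from zero. By Hoeffding's inequality, so does $\Gamma$, except with probability $Ce^{-ck_2}$.

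The constant coordinate of $\Delta$ is zero, and those of degree at least two are $O(h^2/H^2)=O(\lambda)$. A linear coordinate is an average of $k_1$ terms bounded by $C\lambda^{1/2}$. Their conditional mean is $O(h^2/H)=O(\lambda)$, because the density is Lipschitz. The average is therefore $O(\lambda)$, except with probability $Ce^{-ck_1\lambda}$.

Since $k_1\lambda\ge\lambda/\delta^2\ge1/\delta$, all these bounds hold on an event $\mathcal E$, determined by the features, with $\mathbb P(\mathcal E^c)\le Ce^{-c/\delta}$.

On $\mathcal E$, the estimator (1) equals $\sum_iw_iY_{(i)}$, where
$$
w_i=k_1^{-1}\mathbf 1\{i\le k_1\}-k_2^{-1}\Delta^\top\Gamma^{-1}U_i\,\mathbf 1\{i\le k_2\}.
$$
The second term has modulus at most $C\lambda/k_2$. Hence $\sum_iw_i^-\le C\lambda$ and $\|w\|\le C\delta$. Also $\sum_iw_iU_i=U(0)$, so the weights reproduce polynomials of degree at most $r$. Taylor's theorem gives
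$$
\Big|\sum_iw_iq(X_{(i)})-q(x)\Big|\le C(h^\beta+\lambda H^\beta)\le C\delta .
$$

*Step 6: the upper bound.* Apply Lemma A2 on $\mathcal E$ and integrate using (A6). Uniformly over $\mathcal Q$,
$$
\mathrm{REGRET}_q\le C\delta^2+Ce^{-c/\delta}\le C\delta^2,\qquad
\mathrm{NEG}_q\le C\lambda+Cne^{-c/\delta}\le C_0\lambda .
$$
The last inequality uses $\delta\le n^{-2/(d+4)}\le\lambda$. If $\nu\ge C_0K_1n^{-2/(d+4)}$, the choice $\lambda=\min(1,\nu/C_0)$ proves the claim.

Otherwise take $\lambda=K_1n^{-2/(d+4)}$, so that $\delta\asymp\lambda$, and omit the correction. On $\mathcal E$ this changes the bias by at most $C\lambda\le C\delta$, so the regret remains $O(\delta^2)$. The weights are now non-negative, and the negative influence is zero. ∎

### A.3 Proof of Theorem 3

Under (H), $\rho$ is bounded away from 1 and $d\rho^2\asymp\log(n/d)\to\infty$. For functions of $(z,s)$ define
$$
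\partial_\pm=\pm\partial_z-\rho\,\partial_s,\qquad\mathcal DF=(\partial_+F)^-+(\partial_-F)^-,
$$
$$
\langle F\rangle=\frac1{2S}\int_{-S}^S\int_{\mathbb R}F(z,s)\varphi(z)\,dz\,ds .
$$
With $\tau(z,s)=\tanh\{(z-s)/2\}$, put $\mathsf R(F)=\langle\tau^+-\tau F\rangle$ and $\mathsf N(F)=\langle\mathcal DF\rangle$.

*Step 1: spherical tails.* For a unit vector $x$, the variable $x^\top X_1$ has density $c_d(1-t^2)^{d/2-1}$ on $(-1,1)$, with $c_d\asymp\sqrt d$. For $0<a<1$, the substitution $1-t^2=(1-a^2)(1-y^2)$ gives $dt\le(1-a^2)\,dy$, and hence $\mathbb P(x^\top X_1\ge a)\le(1-a^2)^{d/2}$.

Since $1-(a+t)^2\le(1-a^2)(1-2at)$, it follows that $\mathbb P(x^\top X_1\ge a+t)\le(1-a^2)^{d/2}e^{-dat}$ for $t\ge0$. Integrating,
$$
\mathbb E\{(x^\top X_1-a)^+\}^j\le\frac{2(1-a^2)^{d/2}}{(da)^j},\qquad j=1,2.\tag{A7}
$$
Note also that $n(1-\rho^2)^{d/2}=d$.

*Step 2: an inequality for every classifier.* For independent uniform $u$ and $x$, write
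$$
u=d^{-1/2}z\,x+(1-z^2/d)^{1/2}v,\qquad v\perp x,\quad\|v\|=1 .
$$
Then $z$ is independent of $(x,v)$. Its density $f_d$ tends to $\varphi$ locally uniformly and in $L^1$. The logit at a point $y$ is
$$
\ell(y)=z\,x^\top y+\sqrt{d-z^2}\,v^\top y-s,
$$
and in particular $2q(x)-1=\tau(z,s)$.

Let $\Pi_d(z,s)$ and $N_d(z,s)$ be the averages of $\Pi_q(x)$ and $N_q(x)$ over $(x,v)$, set to zero for $|z|\ge\sqrt d$. Then
$$
\overline{\mathrm{REGRET}}(T_d)=\mathsf R(\Pi_d)+o(1),\qquad\overline{\mathrm{NEG}}(T_d)=\langle N_df_d/\varphi\rangle.\tag{A8}
$$

Fix $K$ and let $|z|\le K$. We have $\partial_\pm\ell(y)=\rho\pm b^\top y$, where $b=x-z(d-z^2)^{-1/2}v$ and $\|b\|^{-2}=1-z^2/d$. Let $[t]$ denote $t$ clipped to $[-\rho,\rho]$. Apply (A1) in the direction $\partial_\pm$, with
$$
h_i=\sigma_i^2\big(\rho\pm[b^\top X_i]\big)\ge0,\qquad h_i'=\pm\sigma_i^2\big(b^\top X_i-[b^\top X_i]\big).
$$
For $a=\rho/\|b\|$ we have $1-a^2=(1-\rho^2)\{1+O(K^2/d)\}$, so $n(1-a^2)^{d/2}\le C_Kd$. By (A7),
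$$
\mathbb E\sum_i h_i'^2/\sigma_i^2\le C_K/(d\rho^2)\to0 .
$$
The two choices of $h_i$ sum to $2\rho\sigma_i^2$. Adding the two inequalities and averaging over $(x,v)$ therefore yields
$$
\mathcal D\Pi_d\le\rho N_d+o(1),\qquad\text{uniformly over }|z|\le K,\ |s|\le S.\tag{A9}
$$

*Step 3: hybrids attain equality in (A9).* We show that, for regular $(F_d)$,
$$
\overline{\mathrm{REGRET}}(\mathscr T_{F_d})=\mathsf R(F_d)+o(1),\qquad\rho\,\overline{\mathrm{NEG}}(\mathscr T_{F_d})=\mathsf N(F_d)+o(1).\tag{A10}
$$
Fix $(z,s)$. By rotation invariance we may also fix $(x,v)$. Put $t_i=x^\top X_i$, and let $I_+$ and $I_-$ index the $d$ nearest and the $d$ farthest points. These sets are disjoint for large $d$.

For fixed $\eta\in(0,1)$, the number of $t_i$ in $[(1-\eta)\rho,\rho]$ is binomial with mean at least $c\eta\rho d^{3/2}$, which has larger order than $d$. Thus $\min_{i\in I_+}t_i\ge(1-\eta)\rho$ with probability tending to 1. Also $\mathbb E\sum_i(t_i-\rho)^+\le2/\rho=o(d\rho)$ by (A7). Using symmetry for $I_-$, we obtain
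$$
d^{-1}\sum_{i\in I_\pm}|t_i\mp\rho|=o_p(\rho).\tag{A11}
$$

Write $X_i=t_ix+(1-t_i^2)^{1/2}G_i/\|G_i\|$, where the $G_i$ are independent standard normal vectors in $x^\perp$, independent of the $t_i$. Put $\zeta_i=v^\top G_i$. The length and direction of $G_i$ are independent, so
$$
\mathbb E\Big|\frac{\sqrt d\,\zeta_i}{\|G_i\|}-\zeta_i\Big|=\mathbb E\frac{|\zeta_i|}{\|G_i\|}\;\mathbb E\big|\sqrt d-\|G_i\|\big|=O(d^{-1/2}).
$$
For $i\in I_\pm$ it follows that
$$
\mathbb E\Big[\big|\ell(X_i)-(\pm\rho z-s+\sqrt{1-\rho^2}\,\zeta_i)\big|\ \Big|\ t_1,\ldots,t_n\Big]\le C\big(|t_i\mp\rho|+d^{-1/2}\big).
$$
Both $\psi$ and $\psi'=\psi(1-\psi)$ are bounded and Lipschitz, and $d^{-1/2}=o(\rho)$. Hence (A11) and Chebyshev's inequality give
$$
\hat p_\pm=\Psi(\pm\rho z-s)+o_p(\rho),\qquad d^{-1}\sum_{i\in I_\pm}\sigma_i^2=\Psi'(\pm\rho z-s)+o_p(1).\tag{A12}
$$
On compact sets, $\Psi'$ is bounded away from zero uniformly in $d$. Thus $(\hat z,\hat s)\to(z,s)$ in probability, and the first part of (A10) follows by dominated convergence.

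For the second part, observe that
$$
\frac{\partial}{\partial\hat p_\pm}F_d(\hat z,\hat s)=\frac{\Lambda'(\hat p_\pm)}{2\rho}\,(\partial_\pm F_d)(\hat z,\hat s).
$$
On the support of $F_d$, the values $\Lambda(\hat p_\pm)=\pm\rho\hat z-\hat s$ are bounded. This derivative is therefore $O(1/\rho)$ everywhere.

Raising a label in $I_\pm$ raises $\hat p_\pm$ by $1/d$, and labels outside $I_+\cup I_-$ have no effect. Given the data, the probability over $\xi'$ that a point is adverse is the negative part of the resulting increment of $F_d$. By the mean value theorem and (A12), this probability equals
$$
\frac1{2\rho d}\Big\{\frac{(\partial_\pm F_d)^-(z,s)}{\Psi'(\pm\rho z-s)}+o_p(1)\Big\},
$$
uniformly over $i\in I_\pm$.

Multiply by $2\rho\sigma_i^2$ and sum over $I_+\cup I_-$. By (A12), the sum is $\mathcal DF_d(z,s)+o_p(1)$. It is also bounded by a constant independent of the data and of $(z,s)$. Dominated convergence completes the proof of (A10).

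*Step 4: smoothing.* Take $\Pi_d$ from the given classifier $T_d$. Let $0<\eta<\min(S,1/2)$, and let $k_\eta$ be a smooth probability density on $\mathbb R^2$ supported in the disc of radius $\eta^2$. For $K\ge1$, let $\chi_K:\mathbb R^2\to[0,1]$ be smooth, compactly supported and equal to 1 on $[-K,K]\times[-S-1,S+1]$, with gradient bounded independently of $K$. Define
$$
F_d^0(z,s)=\int\Pi_d\big((1-\eta)(z,s)-y\big)k_\eta(y)\,dy,\qquad F_d=\chi_KF_d^0 .
$$
Since $0\le\Pi_d\le1$, the sequence $(F_d)$ is regular. Write $p_K=\int_{|z|>K}\varphi$.

Transfer the smoothing to the integrable function $\tau\varphi\mathbf 1\{|s|\le S\}$. Continuity of translations and dilations in $L^1$ shows that $|\mathsf R(F_d^0)-\mathsf R(\Pi_d)|\to0$ as $\eta\to0$, uniformly in $d$. Moreover $|\mathsf R(F_d)-\mathsf R(F_d^0)|\le p_K$.

The quantity $\mathcal DF$ is convex and positively homogeneous in $\nabla F$. By Jensen's inequality, for $|z|\le K$ and large $d$,
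$$
\mathcal DF_d^0(z,s)\le\int(\mathcal D\Pi_d)\big((1-\eta)(z,s)-y\big)k_\eta(y)\,dy .
$$
For $\|y\|\le\eta^2$, the map $(z,s)\mapsto(z',s')=(1-\eta)(z,s)-y$ sends $[-K,K]\times[-S,S]$ into itself and has Jacobian $(1-\eta)^2$. Since $|z'|\le(1-\eta)|z|+\eta^2$, convexity gives $z'^2\le z^2+\eta^3$, so $\varphi(z)\le e^{\eta^3/2}\varphi(z')$.

Changing variables, and using (A8) and (A9), we conclude that
$$
\mathsf N(F_d)\le\{1+C\eta+o(1)\}\,\rho\,\overline{\mathrm{NEG}}(T_d)+C_\eta p_K+o(1).
$$
Choose $\eta$ small, then $K$ large, and apply (A10). ∎

### A.4 Proof of Corollary 4

(i) Vanishing regret implies that $\Pi_d\to\mathbf 1\{z>s\}$ in $L^1$ on compact subsets of $\mathbb R\times[-S,S]$. Let $g$ be smooth and compactly supported in $\mathbb R\times(-S,S)$, with $0\le g(z,s)\le\varphi(z)$. Since $\mathcal D\Pi_d\ge(\partial_z+\rho\partial_s)\Pi_d$, (A8), (A9) and integration by parts give
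$$
\begin{aligned}
2S\{1+o(1)\}\rho\,\overline{\mathrm{NEG}}(T_d)+o(1)&\ge-\iint\Pi_d\,(\partial_z+\rho\partial_s)g\,dz\,ds\\
&=(1-\rho)\int g(s,s)\,ds+o(1).
\end{aligned}
$$
Let $g$ increase to $\varphi$. The lower bound follows because $1-\rho$ is bounded away from zero.

For attainment, take $F=\chi_K\,\vartheta\{(z-s)/\eta\}$, where $\vartheta$ is a smooth distribution function of a law on $[-1,1]$, $\eta<1$ and $K>S+1$. Where $\chi_K=1$ we have $\mathcal DF=(1-\rho)\eta^{-1}\vartheta'\{(z-s)/\eta\}$. Hence
$$
\mathsf R(F)=O(\eta+p_K),\qquad\mathsf N(F)=(1-\rho)\bar\varphi+O(\eta+p_K).
$$
Apply (A10), and let $\eta\to0$ and $K\to\infty$ sufficiently slowly with $d$. Finally, $\rho^2\sim2d^{-1}\log(n/d)$ when $\log n=o(d)$.

(ii) Here $\rho\to0$, so $\mathcal DF_d=|\partial_zF_d|+o(1)$ uniformly for regular sequences. By Theorem 3 and (A10), the limit in question is the infimum of $\mathsf R(F)+\lambda\langle|\partial_zF|\rangle$ over smooth compactly supported $F$ with values in $[0,1]$.

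Fix $s$. By the coarea formula, the corresponding integral over $z$ is the average, over the level sets $E=\{z:F(z,s)>a\}$ with $0<a<1$, of
$$
\int\tau^+\varphi\,dz-\int_E\tau\varphi\,dz+\lambda\sum_{z\in\partial E}\varphi(z).
$$
Replace $E$ by the half-line $(t,\infty)$ of equal Gaussian measure. This does not decrease $\int_E\tau\varphi$, because $\tau$ increases in $z$. It does not increase the last term, because half-lines have the least Gaussian perimeter among sets of given Gaussian measure (Borell, 1975). For the half-line, the expression equals the one in braces in the corollary. This proves the lower bound.

That expression is continuous on the compact set $[-S,S]\times[-\infty,\infty]$. We can therefore cover $[-S,S]$ by finitely many open intervals, on each of which a single finite threshold $t_j$ is within $\epsilon$ of optimal. For a smooth partition of unity $(\pi_j)$ subordinate to this cover, take
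$$
F=\chi_K\sum_j\pi_j(s)\,\vartheta\{(z-t_j)/\eta\}.
$$
Letting $K\to\infty$, $\eta\to0$ and then $\epsilon\to0$ gives the matching upper bound. ∎

### A.5 Proof of Theorem 5

Write $\omega=\omega(\nu)$. For (ii), apply Lemma A2 to the minimising weights, with $\delta=\omega$, $B=1$ and $\lambda=\nu$. Symmetry of $\mathcal G$ supplies the two-sided bound on the bias. Integration over $a$ gives both claims.

For (i), note that $\|w\|=\max_{\|\zeta\|\le1}w^\top\zeta$. By the minimax theorem for bilinear functions on compact convex sets, there are $\gamma\in\mathcal G$ and $\|\zeta\|\le1$ such that $w^\top(\gamma+\zeta)\ge\omega$ for all $w\in\mathcal W_\nu$.

Let $b$ and $b+M$ be the least and greatest coordinates of $\gamma+\zeta$. Placing weight $1+\nu$ on the former and $-\nu$ on the latter gives $b-\nu M\ge\omega$. Hence
$$
\omega\le b\le9/8,\qquad\nu M\le b .
$$

Put $\delta=b/24$. For $a\in[\delta,2\delta]$, follow the parameters $(a-tb,t\gamma)$ for $0\le t\le1/8$. This path stays in the model and ends with $q(x)-1/2\in[-2\delta,-\delta]$. Along it, $\dot q_t(X_i)=h_i+h_i'$, where $h_i=\gamma_i+\zeta_i-b\in[0,M]$ and $h_i'=-\zeta_i$.

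By (A2), $\Pi_{q_t}(x)$ falls by at most $1/4+3M\int_0^{1/8}N_{q_t}(x)\,dt$. The pointwise regrets at the two ends thus sum to at least
$$
2\delta\Big\{\frac34-3M\int_0^{1/8}N_{q_t}(x)\,dt\Big\}.
$$
Suppose that $N(T,\cdot)\le\nu/36$ on $\mathcal G$. Integrating over $a\in[\delta,2\delta]$ and using $\nu M\le24\delta$, we obtain
$$
R(T,0)+R(T,\gamma/8)\ge2\delta\Big(\frac{3\delta}4-\frac{M\nu}{96}\Big)\ge\delta^2 .
$$
The worst-case regret is therefore at least $\delta^2/2\ge\omega^2/1152$, which proves (i). ∎
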